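# SHARP COMPLEXITY THRESHOLDS FOR THE LINEAR COMPLEMENTARITY PROBLEM UNDER A GLOBAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov showed that the natural residual and the square root of the implicit Lagrangian are global error bounds for every solvable linear complementarity problem (LCP) with a nondegenerate matrix. We ask how good such a bound must be before a solution can be found in polynomial time. Let $\tau$ be the Euclidean error bound constant for the natural residual, or for the normalized implicit Lagrangian with a fixed penalty parameter. Let $\lambda\ge0$ be the least multiple of the identity that must be added to the matrix to make it positive semi-definite. Consider solvable rational LCPs that are promised to satisfy $\tau\lambda\le\kappa$, with $\kappa$ fixed. We show that a solution can be found in polynomial time if $\kappa<1/2$, and that finding one is NP-hard if $\kappa>1/2$. For nondegenerate matrices the same is true with threshold $1$ in place of $1/2$. The two boundary values are left open.

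**KEY WORDS.** Error bound, linear complementarity problem, implicit Lagrangian, computational complexity.

## 1 Introduction

Given an $n\times n$ matrix $Q$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for an $x$ with

$$x\ge0,\qquad F(x):=Qx+q\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Its solution set $P$ is always assumed to be nonempty. Two standard measures of the violation of (1.1) are the natural residual $r(x)=\|\min\{x,F(x)\}\|$ and, for $\alpha>1$, the implicit Lagrangian [MaS93]

$$M(x,\alpha)=2\alpha\langle x,F(x)\rangle+\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2 .$$

Luo, Mangasarian, Ren and Solodov [LMRS92, Theorem 4.1] proved that

$$2(\alpha-1)r(x)^2\le M(x,\alpha)\le2\alpha(\alpha-1)r(x)^2. \tag{1.2}$$

We therefore put $r_\alpha(x)=(M(x,\alpha)/(\alpha^2-1))^{1/2}$ and $r_1=r$, so that $r_\alpha\to r_1$ as $\alpha\downarrow1$. Let $\tau_\alpha$ be the least constant such that

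$$dist(x,P)\le\tau_\alpha\, r_\alpha(x),\qquad\forall x\in\Re^n. \tag{1.3}$$

By [LMRS92, Theorems 5.2 and 5.3], $\tau_\alpha$ is finite whenever $Q$ is *nondegenerate*, that is, has no zero principal minor. That paper closes by asking whether its bound can lead to new algorithms. Since almost every matrix is nondegenerate, one expects the answer to depend on the size of $\tau_\alpha$. How small must it be?

We measure $\tau_\alpha$ against the departure of $Q$ from monotonicity,

$$\lambda=\min\{t\ge0\mid\langle x,Qx\rangle\ge-t\|x\|^2\ \ \forall x\}.$$

Fix $\alpha\ge1$ and $\kappa>0$, and consider the LCPs for which $\tau_\alpha$ is finite and

$$\tau_\alpha\lambda\le\kappa. \tag{1.4}$$

Theorems 3.1 and 5.1 give the following classification.

| Matrix $Q$ | Polynomially solvable | NP-hard |
|---|---|---|
| arbitrary | $\kappa<1/2$ | $\kappa>1/2$ |
| nondegenerate | $\kappa<1$ | $\kappa>1$ |

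A class of solvable LCPs is *polynomially solvable* if a polynomial time algorithm returns an exact solution of each member with rational data. It is *NP-hard* if such an algorithm would imply $\mathsf P=\mathsf{NP}$. Membership in the class is a promise, and the algorithm is not given $\tau_\alpha$.

Global bounds of the form (1.3) are also known for P-matrices [MaP90] and $R_0$-matrices [MaR94]. Error bounds yield linear convergence of splitting methods [LuT92] and of the proximal point method, for monotone problems [Lev09] and, locally, for certain nonmonotone ones [EPLP23, LuT25]. Relaxed proximal steps enlarge the admissible range of nonmonotonicity [CoP04, EPLP23, AKW24], and ellipsoid methods are available under Minty-type conditions [AFSZ25, SFJ26]. Our two algorithms are proximal methods of this familiar kind.

Our main contribution is the pair of matching lower bounds. The general LCP is NP-complete [Chu89], but that result gives no control of (1.3), and we know of no earlier hardness result under (1.4). A reduction must make the residual estimate the distance to the unknown solutions, with a nearly optimal constant, at every point of the space.

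Section 2 relates $\tau_\alpha$ to a perturbation constant, and Section 3 contains the algorithms. Section 4 encodes satisfiability in a polytope on which the distance to the solutions is computable within a factor $1+\epsilon$. Section 5 turns this polytope into hard LCPs. Sections 6 and 7 contain extensions and remarks.

All norms are Euclidean and $I$ is the identity matrix. We write $0\le x\perp w\ge0$ when $x$ and $w$ are nonnegative and orthogonal. The *size* of rational data is its binary length. We use freely the standard size estimates for determinants, solutions of linear inequalities and roots of polynomials (see [Sch86]).

## 2 Some Basic Properties of $\tau_\alpha$

Let

$$T(x)=\{v\mid 0\le x\perp F(x)-v\ge0\},$$

and let $\sigma$ be the least constant such that $dist(x,P)\le\sigma\|v\|$ whenever $v\in T(x)$. If $v\in T(x)$, then

$$\langle v,x-z\rangle\ge\langle F(x),x-z\rangle,\qquad\forall z\ge0. \tag{2.1}$$

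Since $\langle F(x^*),x-x^*\rangle\ge0$ for $x^*\in P$, it follows that

$$\langle v,x-x^*\rangle\ge-\lambda\|x-x^*\|^2,\qquad\forall x^*\in P. \tag{2.2}$$

**Lemma 2.1.** For each $\alpha\ge1$, we have $\sigma\le\tau_\alpha\le\sigma+\alpha^2(1+\sigma\|Q\|)$.

**Proof.** Write $r_\alpha(x)^2=\sum_i\psi(x_i,F_i(x))$. Here $\psi(a,b)=\min\{a,b\}^2$ if $\alpha=1$, and

$$\psi(a,b)=b^2+\frac{(b-\alpha a)_+^2-(\alpha b-a)_+^2}{\alpha^2-1}\qquad\text{if }\alpha>1 .$$

We claim that

$$\psi(a,b)\le b^2\ \text{ if }a\ge0,\qquad\quad\psi(a,b)\ge b^2\ \text{ if }a\ge\alpha b\text{ or }b<0. \tag{2.3}$$

This is clear for $\alpha=1$. For $\alpha>1$, note that $(\alpha b-a)-(b-\alpha a)=(\alpha-1)(a+b)$. The first inequality needs proof only if $b>\alpha a\ge0$, and then $a+b>0$. The second needs proof only if $a<\alpha b<0$, and then $a+b<0$.

Let $v\in T(x)$. For each $i$, either $x_i=0\le F_i(x)$, so that $\psi(x_i,F_i(x))=0$, or $|F_i(x)|\le|v_i|$. By (2.3), $r_\alpha(x)\le\|v\|$. Hence $\sigma\le\tau_\alpha$.

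Now let $x$ be arbitrary. For $(a,b)=(x_i,F_i(x))$, put $(\hat x_i,\hat w_i)=(a_+,0)$ if $a\ge\alpha b$ or $b<0$, and put $(\hat x_i,\hat w_i)=(0,b)$ otherwise. Then $0\le\hat x\perp\hat w\ge0$, and (2.3) gives $\|F(x)-\hat w\|\le r_\alpha(x)$. In both cases $|a-\hat x_i|\le\alpha|\min\{a,b\}|$, so (1.2) gives $\|x-\hat x\|\le\alpha^2r_\alpha(x)$. Since $F(\hat x)-\hat w\in T(\hat x)$,

$$dist(x,P)\le\|x-\hat x\|+\sigma\big(\|Q\|\,\|x-\hat x\|+\|F(x)-\hat w\|\big),$$

which proves the upper bound. **Q.E.D.**

Multiplying $F$ by $\beta>0$ preserves $P$ and replaces $\sigma,\lambda$ by $\sigma/\beta,\beta\lambda$. By Lemma 2.1, the product $\tau_\alpha\lambda$ for the scaled problem lies between $\sigma\lambda$ and

$$\sigma\lambda+\beta\lambda\alpha^2(1+\sigma\|Q\|). \tag{2.4}$$

It therefore suffices to locate the thresholds for $\sigma\lambda$.

## 3 Polynomial Solvability Below the Thresholds

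For $c>0$ with $c\lambda<1$, let $J(x)$ be the solution of the LCP with the positive definite matrix $I+cQ$ and the vector $cq-x$. This solution is unique and continuous in $x$ [CPS92]. For rational data it can be computed in polynomial time by convex quadratic programming [KTK79]. Put $Y(x)=x-J(x)$. Then $Y(x)/c\in T(J(x))$, the zero set of $Y$ is $P$, and

$$dist(J(x),P)\le(\sigma/c)\|Y(x)\|. \tag{3.1}$$

The next lemma accounts for the difference between the two thresholds.

**Lemma 3.1.** If $P$ is finite and $\sigma\lambda<1$, then $P$ is a single point.

**Proof.** Choose $c>\sigma$ with $c\lambda<1$, and let $\theta=\sigma/c$. If $x^*$ is a solution nearest to $J(x)$, then (3.1) gives

$$\langle Y(x),x-x^*\rangle\ge(1-\theta)\|Y(x)\|^2,\qquad\|x-x^*\|\le(1+\theta)\|Y(x)\|.$$

When $x$ is near a solution $\bar x$, we have $x^*=\bar x$. Thus $Y$ points strictly outward on small spheres about $\bar x$, and $\bar x$ has index $1$. As $\|x\|\to\infty$, the second inequality gives $\|Y(x)\|\to\infty$, and the first then gives $\langle Y(x),x\rangle>0$. So $Y$ has Brouwer degree $1$ on large balls. The degree is the sum of the indices, and hence $|P|=1$. **Q.E.D.**

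The example $F(x)=1-x$, with $P=\{0,1\}$ and $\sigma=\tau_1=\lambda=1$, shows that the strict inequality is needed.

**Theorem 3.1.** Fix $\alpha\ge1$ and $\kappa>0$.

(a) If $\kappa<1/2$, the LCPs satisfying (1.4) are polynomially solvable.

(b) If $\kappa<1$, the LCPs that satisfy (1.4) and have finitely many solutions are polynomially solvable. This covers every nondegenerate $Q$.

**Proof.** A nondegenerate matrix admits at most one solution with each support, which gives the last assertion. By Lemma 2.1, $\sigma\lambda\le\kappa$. If $\lambda=0$, the LCP is a convex quadratic program, so assume $\lambda>0$.

Fix a rational $\theta<1$ that exceeds $2\kappa$ in case (a) and $\kappa$ in case (b). Bisection with tests of semi-definiteness approximates $\lambda$ to any fixed relative accuracy in polynomial time. We can therefore compute a rational $c$ with $\kappa/\theta\le c\lambda<1/2$ in case (a), and with $\kappa/\theta\le c\lambda<1$ in case (b). In both cases $\sigma/c\le\theta$.

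*Case (a).* Put $x^+=J(x)$, and let $x^*$ be a solution nearest to $x$. By (2.2),

$$\|x-x^*\|^2\ge(1-2c\lambda)\|x^+-x^*\|^2+\|Y(x)\|^2\ge\|Y(x)\|^2 .$$

Hence (3.1) gives $dist(x^+,P)\le\theta\,dist(x,P)$.

*Case (b).* By Lemma 3.1, $P=\{x^*\}$. Put $Y=Y(x)$ and $x^+=x-(1-\theta^2)Y$. Expanding the squares and using (3.1),

$$\|x^+-x^*\|^2-\theta^2\|x-x^*\|^2=(1-\theta^2)\big(\|J(x)-x^*\|^2-\theta^2\|Y\|^2\big)\le0 .$$

In both cases a step reduces $dist(x,P)$ by the factor $\theta$ and has length at most $2\,dist(x,P)$. Start at $x=0$, and round each iterate to a binary grid with error at most $(1-\theta)\delta/2$. Since $P$ contains a point of polynomial size, we reach $dist(x,P)\le\delta$ in time polynomial in the input size and $\log(1/\delta)$.

Let $\mathcal I=\{i\mid x_i\ge F_i(x)\}$. The point $x$ violates each constraint of the linear system

$$z\ge0,\qquad F(z)\ge0,\qquad F_i(z)=0\ \ (i\in\mathcal I),\qquad z_i=0\ \ (i\notin\mathcal I)$$

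by at most $r(x)\le(1+\|Q\|)\delta$. An inconsistent system has a Farkas certificate of polynomial size. So for a suitable $\delta$ of polynomial size this system is consistent, and linear programming finds a point of $P$. **Q.E.D.**

## 4 An Error Bound for the Discrete Points of a Polytope

Fix a rational $\epsilon\in(0,1)$. Let $\varphi$ be a satisfiable 3CNF formula in $\nu\ge4$ variables, each of which occurs in a clause. We associate a polytope with $\varphi$.

The construction uses low degree extensions [BFLS91] and locally consistent distributions [ShA90], a combination familiar from no-signaling proofs [KRR14]. The randomization of one coordinate at a time in Lemma 4.1 is modeled on the sum-check protocol [LFKN92]. Inapproximability of norm maximization over polytopes is a related known result [Bri02], but we need an estimate at every point of the polytope. The proof below is self-contained.

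Let $h=\lceil\sqrt{\log_2\nu}\,\rceil$, and let $m$ be the least integer with $h^m\ge\nu$. Then $m\le h^2$ and $h^m\le h\nu$. Put $\gamma=\epsilon/48$, and let $p$ be the least prime with

$$mh(h+1)/p\le\gamma^2. \tag{4.1}$$

Since $p=h^{O(1)}$, both $p^m$ and $p^h$ are polynomial in $\nu$. Let $\mathbb F$ be the field with $p$ elements. After adding dummy variables fixed by unit clauses, identify the variables of $\varphi$ with $\{0,\dots,h-1\}^m\subset\mathbb F^m$.

By a *line* we mean a line in $\mathbb F^m$ parallel to a coordinate axis. A *label* of a set $S\subseteq\mathbb F^m$ is a function $f:S\to\mathbb F$ with two properties:

- On each line contained in $S$, $f$ is a polynomial of degree less than $h$.
- On each clause whose variables lie in $S$, $f$ takes values in $\{0,1\}$ and satisfies the clause.

Labels of $\mathbb F^m$ are called *global*. By interpolation in each coordinate, they correspond bijectively to the satisfying assignments.

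A *piece* is a point, a line, or the set of variables of a clause. A *view* is a union of two pieces, possibly equal. The number $n_0$ of views is polynomial in $\nu$. Each view has at most $2p$ points and at most $p^{2h+2}$ labels, which can be listed in polynomial time.

Give the view $S$ the weight $w_S=1$ if it is a single point, and $w_S=\epsilon/(12pn_0)$ otherwise. Consider vectors $\xi=(w_S\pi_S)_S\in\Re^N$, where each $\pi_S$ is a probability distribution on the labels of $S$. We define three sets of such vectors.

- $\Xi$ consists of those for which $\pi_{S'}$ is the marginal of $\pi_S$ whenever $S'\subseteq S$.
- $V$ consists of those for which every $\pi_S$ is a point mass, with no consistency required.
- $Z\subseteq\Xi\cap V$ consists of the vectors $\xi^f$ in which every $\pi_S$ is the point mass at $f|_S$, for one global label $f$.

We can write $\Xi=\{\xi\ge0\mid A\xi=d\}$, with $A$ and $d$ computable in polynomial time.

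Fix $\xi\in\Xi$. Let $\rho_S=\|\pi_S\|^2$ be the probability that two independent labels drawn from $\pi_S$ coincide. We use the subscripts $a$ and $ab$ for the views $\{a\}$ and $\{a,b\}$. Let $\mu_a=\max_t\pi_a(t)$, and let $\bar\rho$ and $\bar\mu$ be the averages of $\rho_a$ and $\mu_a$ over $a\in\mathbb F^m$.

**Lemma 4.1.** For all $a,b\in\mathbb F^m$, we have $\rho_{ab}\ge\bar\rho-mh/p$.

**Proof.** Fix a coordinate $j$. Let $a(t)$ and $b(t)$ be obtained from $a$ and $b$ by setting this coordinate equal to $t$, and let $S$ be the union of the two lines so described. Draw two independent labels from $\pi_S$.

If they coincide, they coincide on $\{a,b\}$. Hence $\rho_S\le\rho_{ab}$. If they differ, they restrict to distinct polynomials of degree less than $h$ on one of the lines, and so they coincide on $\{a(t),b(t)\}$ for fewer than $h$ values of $t$. Therefore

$$\frac1p\sum_t\rho_{a(t)b(t)}\le\rho_S+\frac hp\le\rho_{ab}+\frac hp .$$

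Apply this for $j=1,\dots,m$ in turn. At the end the two points are equal and uniformly distributed, so $\bar\rho\le\rho_{ab}+mh/p$. **Q.E.D.**

**Lemma 4.2.** Let $\omega=\max_f\min_a\pi_a(f(a))$, where $f$ ranges over the global labels. Then $\omega\ge\bar\mu-\gamma$.

**Proof.** Put $\delta_a=\rho_a-\bar\rho+mh/p$. By Lemma 4.1, $\delta_a\ge\rho_a-\rho_{ab}\ge0$ for all $b$. We claim that

$$\mu_a(\mu_a-\omega)\le(h+1)\delta_a,\qquad\forall a. \tag{4.2}$$

Since $\omega\ge0$, we may assume that $(h+1)\delta_a<\mu_a^2$.

Choose $t_0$ with $\pi_a(t_0)=\mu_a$. Let $\pi_{ab}(t,t')$ be the probability of the values $t$ at $a$ and $t'$ at $b$, and let $f(b)$ maximize $\pi_{ab}(t_0,\cdot)$. Every term of

$$\rho_a-\rho_{ab}=\sum_t\Big(\pi_a(t)^2-\sum_{t'}\pi_{ab}(t,t')^2\Big)$$

is nonnegative, and the term $t=t_0$ is at least $\mu_a^2-\mu_a\pi_{ab}(t_0,f(b))$. Thus

$$\pi_{ab}(t_0,f(b))\ge\mu_a-\delta_a/\mu_a,\qquad\forall b. \tag{4.3}$$

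Let $B$ be a piece, and draw a label from $\pi_{B\cup\{a\}}$ conditioned on the value $t_0$ at $a$. By (4.3), it differs from $f$ at any given point of $B$ with probability at most $\delta_a/\mu_a^2<1/(h+1)$. So on any set of at most $h+1$ points of $B$, the function $f$ agrees with some label of $B$.

If $B$ is a line, fix $h$ of these points and vary the last. This shows that $f$ has degree less than $h$ on $B$. If $B$ comes from a clause, then $|B|\le3\le h+1$, so $f|_B$ is a label. Hence $f$ is a global label, and (4.3) gives $\omega\ge\mu_a-\delta_a/\mu_a$. This proves (4.2).

Since $0\le\omega\le\mu_a$, (4.2) implies $(\mu_a-\omega)^2\le(h+1)\delta_a$. The average of $\delta_a$ is $mh/p$. By convexity and (4.1), $(\bar\mu-\omega)^2\le\gamma^2$. **Q.E.D.**

**Theorem 4.1.** For all $\xi\in\Xi$, we have $dist(\xi,Z)\le(1+\epsilon)\,dist(\xi,V)$.

**Proof.** Let $f$ attain $\omega$. The one-point views contribute to $\|\xi-\xi^f\|^2$ and $dist(\xi,V)^2$ the respective amounts

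$$D^2=\sum_a\big(1-2\pi_a(f(a))+\rho_a\big),\qquad D_0^2=\sum_a(1-2\mu_a+\rho_a).$$

*Case 1: $\omega\ge1/2$.* Then $\pi_a(f(a))=\mu_a$ for all $a$, so $D=D_0$.

*Case 2: $\omega<1/2$.* By Lemma 4.2, $\bar\mu\le3/4$, and so $D_0^2\ge\sum_a(1-\mu_a)^2\ge p^m/16$. The same lemma gives $D^2-D_0^2\le2\gamma p^m\le32\gamma D_0^2$.

In both cases $D\le(1+\epsilon/3)D_0$. For any other view $S$, the distance from $\pi_S$ to the point mass at $f|_S$ is at most

$$2\big(1-\pi_S(f|_S)\big)\le2\sum_{a\in S}\big(1-\pi_a(f(a))\big)\le4pD.$$

By the choice of weights, $\|\xi-\xi^f\|\le(1+\epsilon/3)D\le(1+\epsilon)D_0$. **Q.E.D.**

## 5 NP-Hardness Above the Thresholds

We now build LCPs that compute $dist(\xi,V)$ while keeping $\lambda$ under control. Throughout this section, $O(\epsilon)$ hides only absolute constants.

For $b\ne0$, the *fold* with normal $b$ is the map $z\mapsto z-2\langle b,z\rangle_+b/\|b\|^2$. It reflects one half-space onto the other and is nonexpansive. Given rational normals $b_1,\dots,b_k$, define linear functions of $(z,u)$ by

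$$z^0=z,\qquad z^j=z^{j-1}-u_jb_j,\qquad W_j(z,u)=\|b_j\|^2u_j-2\langle b_j,z^{j-1}\rangle,\qquad \Omega(z,u)=z^k .$$

**Lemma 5.1.**

(i) $\langle u,W(z,u)\rangle=\|\Omega(z,u)\|^2-\|z\|^2$.

(ii) The system $0\le u\perp W(z,u)-v\ge0$ has a unique solution $u=U(z,v)$. The map $\Phi(z)=\Omega(z,U(z,0))$ is the composition of the $k$ folds. The maps $U(z,v)$ and $\Omega(z,U(z,v))$ have a common Lipschitz constant $\Lambda\ge1$ that is computable in polynomial time.

(iii) Suppose that for each $j$ one of the equations $u_j=0$ and $W_j(z,u)=0$ is prescribed. These equations determine $u$ as a linear function of $z$. The vector $\Omega(z,u)$ is then obtained from $z$ by the reflections in those $b_j^\perp$ for which $W_j=0$ is prescribed.

**Proof.** Summing the identities $\|z^j\|^2-\|z^{j-1}\|^2=u_jW_j$ gives (i). The system in (ii) is equivalent to the recursion $u_j=(2\langle b_j,z^{j-1}\rangle+v_j)_+/\|b_j\|^2$. Under this recursion $z^j$ is nonexpansive in $z^{j-1}$ and $1/\|b_j\|$-Lipschitz in $v_j$, which gives (ii). Finally, $W_j=0$ says that $z^j$ is the reflection of $z^{j-1}$ in $b_j^\perp$, which gives (iii). **Q.E.D.**

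We apply the lemma first in $\Re^N$. Within the coordinates of each view, take the normals $e_j-e_1$, $j\ge2$, where the $e_j$ are unit vectors. Such a fold exchanges entries $1$ and $j$ when entry $j$ is larger. So $\Phi$ permutes the entries of each view and puts a largest one first.

Let $\xi^0\in V$ have all its nonzero entries in the first positions. Let $\Sigma$ be the diagonal matrix with $-1$ in these positions and $+1$ elsewhere. The map $G(\xi)=\Sigma(\Phi(\xi)-\xi^0)$ is nonexpansive, and

$$G(\xi)\ge0,\qquad\|G(\xi)\|=dist(\xi,V),\qquad\forall\xi\in\Xi. \tag{5.1}$$

By Hoffman's theorem [Hof52], there is a $\chi>0$ such that $dist(\xi,\Xi)\le\chi\|A\xi-d\|$ for all $\xi\ge0$. The usual determinant estimates provide a rational $\chi$ in polynomial time. Put $R=\chi^2/\epsilon$, and take a rational $K\ge\Lambda/\epsilon$. Both of our LCPs contain variables $\xi$ and $y$, with

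$$F_\xi=RA^T(A\xi-d),\qquad F_y=KW(\xi,Ky). \tag{5.2}$$

Both use the affine function $g=\Sigma(\Omega(\xi,Ky)-\xi^0)$.

Let $Z^*$ be the set of pairs $(\xi,U(\xi,0)/K)$ with $\xi\in Z$. At these pairs $g=0$, and the complementarity conditions for $\xi$ and $y$ hold.

**Lemma 5.2.** Consider an LCP containing the blocks (5.2). Let $v\in T(x)$, and let $\bar\xi$ be the projection of $\xi$ onto $\Xi$. Then

$$\|g-G(\bar\xi)\|\le2\epsilon\|v\|, \tag{5.3}$$

$$dist((\xi,y),Z^*)\le(1+O(\epsilon))\|G(\bar\xi)\|+O(\epsilon)\|v\|. \tag{5.4}$$

**Proof.** Apply (2.1) with $z$ obtained from $x$ by replacing $\xi$ with $\bar\xi$. This gives

$$\|v\|\,\|\xi-\bar\xi\|\ge R\|A\xi-d\|^2\ge\|\xi-\bar\xi\|^2/\epsilon,$$

so $\|\xi-\bar\xi\|\le\epsilon\|v\|$. Also $Ky=U(\xi,v_y/K)$, so $\|g-G(\xi)\|\le\epsilon\|v\|$. This proves (5.3).

By Theorem 4.1 and (5.1), some $(\xi^*,y^*)\in Z^*$ satisfies $\|\bar\xi-\xi^*\|\le(1+\epsilon)\|G(\bar\xi)\|$. The Lipschitz bound for $U$ gives $\|y-y^*\|\le\epsilon(\|\xi-\xi^*\|+\|v\|)$, and (5.4) follows. **Q.E.D.**

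**Lemma 5.3.** One can construct in polynomial time a solvable LCP with $\lambda\le1$ and $\sigma\le\frac12+O(\epsilon)$, all of whose solutions have $\xi\in Z$.

**Proof.** Let $x=(\xi,y,s)$ with $s\in\Re^N$, and complete (5.2) by $F_s=-2g$. Write $\dot g$ for the linear part of $g$. By Lemma 5.1(i),

$$\langle x,Qx\rangle=R\|A\xi\|^2+\|\dot g\|^2-\|\xi\|^2-2\langle s,\dot g\rangle\ge-\|\xi\|^2-\|s\|^2 .$$

Thus $\lambda\le1$.

The set $P_0=Z^*\times\Re^N_+$ consists of solutions. Let $v\in T(x)$. Then $s\ge0$ and $v_s\le-2g$, so

$$0\le G(\bar\xi)\le-v_s/2+\big(G(\bar\xi)-g\big).$$

By (5.3), $\|G(\bar\xi)\|\le(\frac12+2\epsilon)\|v\|$. By (5.4), $dist(x,P_0)\le(\frac12+O(\epsilon))\|v\|$. Taking $v=0$ shows that $P=P_0$. **Q.E.D.**

In this LCP the variable $s$ is undetermined on the solution set. We next force it to vanish, at the price of doubling $\lambda$. For this we approximate a planar norm by folds, following an idea of Ben-Tal and Nemirovski [BeN01].

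**Lemma 5.4.** For all sufficiently small $\epsilon$, one can construct in polynomial time an LCP with a nondegenerate matrix, with $\lambda\le2+\epsilon$ and $\sigma\le\frac12+O(\epsilon)$, such that $x\mapsto\xi$ is a bijection from $P$ to $Z$.

**Proof.** We first obtain all these properties except nondegeneracy, and then perturb the matrix.

*Step 1: a second sequence of folds.* In each coordinate plane $(s_i,g_i)$ of $\Re^N\times\Re^N$, take the normals $(-2^{-j},1)$ for $j=0,\dots,\lceil\log_2(1/\epsilon)\rceil$. Put $\phi_j=\arctan2^{-j}$. Fold $j$ preserves the norm and maps the sector of polar angles $[0,2\phi_j]$ into $[0,\phi_j]$. Since $2\phi_0=\pi/2$ and $\phi_j\le2\phi_{j+1}$, the whole sequence maps the nonnegative quadrant into the sector $[0,\arctan\epsilon]$.

Use primes for the objects that Lemma 5.1 attaches to these folds, and let $L$ be the $s$-part of $\Phi'$. Then $L$ is nonexpansive, and

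$$L(z)\ge0,\qquad\|z\|\le(1+\epsilon)\|L(z)\|,\qquad\forall z\ge0. \tag{5.5}$$

Choose $K$ so that also $K\ge\Lambda'/\epsilon$. Let $x=(\xi,y,y',s)$, let $\ell$ be the $s$-part of $\Omega'((s,g),Ky')$, and complete (5.2) by

$$F_{y'}=KW'((s,g),Ky'),\qquad F_s=-2\ell .$$

With dots again denoting linear parts, Lemma 5.1(i) gives

$$\langle x,Qx\rangle\ge\big(\|\dot g\|^2-\|\xi\|^2\big)+\big(\|\dot\ell\|^2-\|s\|^2-\|\dot g\|^2\big)-2\langle s,\dot\ell\rangle\ge-\|\xi\|^2-2\|s\|^2 .$$

Thus $\lambda\le2$.

*Step 2: the error bound.* The set $P_0=Z^*\times\{0\}\times\{0\}$ consists of solutions. Let $v\in T(x)$, and put $z=(s,G(\bar\xi))\ge0$. Since $Ky'=U'((s,g),v_{y'}/K)$ and $U'(0,0)=0$, we obtain from (5.3) that

$$\|\ell-L(z)\|\le3\epsilon\|v\|,\qquad\|y'\|\le O(\epsilon)(\|z\|+\|v\|).$$

From $v_s\le-2\ell$ we get $0\le L(z)\le-v_s/2+(L(z)-\ell)$. Hence (5.5) gives $\|z\|\le(\frac12+O(\epsilon))\|v\|$. Together with (5.4), this yields

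$$dist(x,P_0)\le(1+O(\epsilon))\|z\|+O(\epsilon)\|v\|\le\big(\tfrac12+O(\epsilon)\big)\|v\|. \tag{5.6}$$

*Step 3: nondegeneracy.* Let $C$ be the $N\times N$ Hilbert matrix. Its square submatrices are Cauchy matrices, so they are all nonsingular. For $t>0$, put

$$F^t(x)=F(x)+t\,(Cg,0,0,s),$$

and denote the matrix of $F^t$ by $Q+tE$. We claim that no principal minor of $Q+tE$ vanishes identically in $t$.

Fix an index set $\mathcal I$, and let $\mathcal I_1$ and $\mathcal I_2$ be its parts in the blocks $\xi$ and $s$. Suppose that $x$ is supported on $\mathcal I$ and that $(Q+tE)x$ vanishes on $\mathcal I$. By Lemma 5.1(iii), $y$ is then a linear function of $\xi$, and $y'$ is a linear function of $(s,\xi)$. Moreover,

$$\dot g=\Pi\xi,\qquad\dot\ell=L_1s+L_2\xi,$$

where $\Pi,L_1,L_2$ depend on $\mathcal I$ but not on $t$. The reflections of the first sequence are transpositions, so $\Pi$ is a signed permutation matrix. The remaining equations are

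$$(RA^TA+tC\Pi)_{\mathcal I_1\mathcal I_1}\,\xi_{\mathcal I_1}=0,\qquad(tI-2L_1)_{\mathcal I_2\mathcal I_2}\,s_{\mathcal I_2}=2(L_2\xi)_{\mathcal I_2}.$$

Up to the order and signs of its columns, $(C\Pi)_{\mathcal I_1\mathcal I_1}$ is a square submatrix of $C$. For large $t$ these equations therefore force $\xi=0$, then $s=0$, and so $x=0$. This proves the claim.

The coefficients of these minors have polynomial size, uniformly in $\mathcal I$. By Cauchy's bound on nonzero roots, we can compute in polynomial time a rational $t>0$ that is smaller than all their positive roots and satisfies $t\|E\|\le\epsilon$. For this $t$ the matrix is nondegenerate and $\lambda\le2+\epsilon$.

The perturbation vanishes on $P_0$. Hence $P_0$ still consists of solutions, and $\|F^t(x)-F(x)\|\le\epsilon\,dist(x,P_0)$. If $0\le x\perp F^t(x)-v\ge0$, then $v-(F^t(x)-F(x))\in T(x)$, and (5.6) gives

$$dist(x,P_0)\le\big(\tfrac12+O(\epsilon)\big)\big(\|v\|+\epsilon\,dist(x,P_0)\big).$$

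For small $\epsilon$, it follows that the perturbed problem has solution set $P_0$ and $\sigma\le\frac12+O(\epsilon)$. **Q.E.D.**

**Theorem 5.1.** Fix $\alpha\ge1$ and $\kappa$.

(a) If $\kappa>1/2$, the class of LCPs satisfying (1.4) is NP-hard.

(b) If $\kappa>1$, the class of LCPs that satisfy (1.4) and have a nondegenerate matrix is NP-hard.

**Proof.** Use Lemma 5.3 for (a) and Lemma 5.4 for (b). Fix $\epsilon$ so small that $\sigma\le1$ and the resulting bound on $\sigma\lambda$ is less than $\kappa$. By (2.4), multiplying $F$ by a suitable $\beta>0$ of polynomial size gives (1.4). This affects neither $P$ nor nondegeneracy.

Suppose that a polynomial time algorithm solves the class. Given any 3CNF formula, declare it unsatisfiable if some view has no label. Otherwise carry out the construction and run the algorithm for its allotted time. If the formula is satisfiable, the output has $\xi\in Z$ and so displays a satisfying assignment, which can be checked. This decides 3SAT in polynomial time. **Q.E.D.**

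## 6 Extensions

### 6.1 Error Bounds with Absolute Constants

Section 5 controls the product $\tau_\alpha\lambda$, but in its instances $\tau_\alpha$ is large and $\lambda$ is small. If the sharp value of the product is given up, both $\tau_\alpha$ and $\|Q\|$ can be kept bounded.

We use the following theorem of Paradise [Par20] on stable formulas. There are constants $d_0$ and $\gamma_0>0$ for which it is NP-hard to distinguish unsatisfiable 3CNF formulas from satisfiable ones with these two properties:

- Each variable occurs at most $d_0$ times.
- An assignment at Hamming distance $k$ from the set of satisfying assignments violates at least $\gamma_0k$ clauses.

**Theorem 6.1.** There is an absolute constant $C_0$ such that the class of LCPs with $Q$ nondegenerate, $\|Q\|\le C_0$ and $\tau_1\le C_0$ is NP-hard.

**Proof.** Take a satisfiable formula with the two properties. Let $c_j(\xi)+1$ be the sum of the literals of clause $j$, a negated variable being counted as $1-\xi_i$. Put

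$$F(\xi,s)=(\mathbf 1-\xi,\ c(\xi)-s).$$

The matrix is triangular with diagonal entries $-1$, so it is nondegenerate. Its absolute row and column sums are bounded, so $\|Q\|$ is bounded. In every solution, $\xi$ is a satisfying assignment.

The number $|\min\{t,c-t\}|$ equals $dist(t,\{0,c\})$ if $c\ge0$, and is at least $1/2$ if $c=-1$. From any $(\xi,s)$ we reach $P$ in three moves. In each, $r$ denotes the residual at the start of the move.

1. Round $\xi$ to a nearest $0$–$1$ vector. This move has length at most $r$.
2. Replace $\xi$ by a nearest satisfying assignment. If this changes $k$ entries, then $r^2\ge\gamma_0k/4$, so the move has length at most $2r/\sqrt{\gamma_0}$.
3. Round each $s_j$ to $\{0,c_j(\xi)\}$. This move has length at most $r$.

The residual is $(1+\|Q\|)$-Lipschitz, so each move multiplies it by at most a constant. The total length is therefore at most a constant times the initial residual. Hardness follows as in Theorem 5.1. **Q.E.D.**

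By (1.2), the same holds for $\tau_\alpha$, with a constant depending on $\alpha$.

### 6.2 Approximate and Unique Solutions

The one-point views have weight $1$. Any point at distance less than $1/2$ from $P$ therefore reveals a satisfying assignment by rounding, and Theorem 5.1 also holds for the task of finding such a point.

The construction of Lemma 5.4 preserves the number of solutions. Valiant and Vazirani [VaV86] showed that a polynomial time algorithm for finding the satisfying assignment of uniquely satisfiable formulas would imply $\mathsf{NP}=\mathsf{RP}$. This gives the following.

**Corollary 6.1.** Fix $\alpha\ge1$ and $\kappa>1$. Unless $\mathsf{NP}=\mathsf{RP}$, the LCPs that satisfy (1.4) and have a nondegenerate matrix and exactly one solution are not polynomially solvable.

These LCPs satisfy the weak Minty condition $\langle v,x-x^*\rangle\ge-\varrho\|v\|^2$ for all $v\in T(x)$, with $\varrho=\sigma$. Relaxed proximal methods converge under this condition when the step $c$ exceeds $\varrho$ [EPLP23], and their subproblems are strongly monotone when $c\lambda<1$. The two requirements are compatible exactly when $\varrho\lambda<1$. By the corollary, no polynomial time method can cover a range $\varrho\lambda\le\kappa$ with $\kappa>1$, unless $\mathsf{NP}=\mathsf{RP}$. We make no corresponding claim with $\lambda$ replaced by the larger Lipschitz constant used in [AKW24].

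## 7 Concluding Remarks

Assuming $\mathsf P\ne\mathsf{NP}$, we have located the point at which a global error bound, measured against the nonmonotonicity of the matrix, stops guaranteeing that the LCP is tractable. The answer is the same for the natural residual and for the normalized implicit Lagrangian with any fixed penalty parameter. Nondegeneracy, which in [LMRS92] serves to make the bound global, also doubles the threshold.

Several questions remain. We have not decided the case $\kappa=1/2$ for general matrices or the case $\kappa=1$ for nondegenerate ones. The instances of Lemma 5.3 have unbounded solution sets, so the range $1/2\le\kappa\le1$ is open for $R_0$-matrices. Finally, we do not know whether hardness arbitrarily close to the thresholds persists when $\tau_\alpha$ and $\|Q\|$ are bounded independently of the dimension.
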